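# When Ranking Domains Are Universal and Complete for Categorical Liveness Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urabe, Hara and Hasuo axiomatized ranking functions for coalgebras by *ranking domains*, which are built on corecursive algebras, and proved them sound for least fixed-point properties. We prove converses of their theorem for coalgebras over sets. We compare ranking domains with arbitrary *local rules*, whose certificates take labels from a fixed set and are checked one transition at a time. If the functor preserves weak pullbacks, a local rule maps into a ranking domain, label by label and with the same claims, exactly when it is sound and its claims are inductive. For every functor, a complete ranking domain exists if and only if a sound and complete local rule exists, if and only if one ordinal bounds the fixed-point iteration in all coalgebras. We also extend ranking domains to parity conditions. They remain sound, and complete ones exist for accessible functors. For Boolean and for nonexpansive real-valued modalities they subsume every sound local rule.

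## I. Introduction

### A. Backgrounds

*1) Local Proofs of Liveness:* Suppose that we want to show that a system reaches an accepting state. A *ranking function* [2] labels the states by ordinals that decrease along transitions until this happens. A *ranking supermartingale* [3] labels the states of a probabilistic system by nonnegative reals that decrease by at least $\varepsilon$ in expectation.

The two methods have the same form. There is a set of labels, a condition relating the label of a state to those of its successors, and a claim attached to each label. We call any method of this form a *local rule*.

*2) Ranking Domains:* Urabe, Hara and Hasuo [1] explained the soundness of several such rules categorically. A system is a coalgebra $c\colon X\to FX$. Its liveness property $[\![\mu\sigma]\!]_c\colon X\to\Omega$ is the least fixed point induced by a modality $\sigma\colon F\Omega\to\Omega$. A ranking domain consists of an ordered corecursive algebra $r\colon FR\to R$ and a suitable map $q\colon R\to\Omega$. The main theorem of [1] is the implication

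$$b\le r\circ Fb\circ c\quad\Longrightarrow\quad q\circ b\le[\![\mu\sigma]\!]_c .\tag{1}$$

This leaves three questions.

- Which sound rules does (1) account for? The algebra that naturally describes ranking supermartingales is not corecursive [1, Example IV.5].
- When is there one ranking domain that is complete for all coalgebras? The paper [1] gives a sufficient condition on a given domain, but no general construction or obstruction.
- Does the theory extend to nested fixed points? This is listed in [1] as future work.

*3) Earlier Answers:* Much is now known for particular kinds of systems. There are complete rules for almost-sure termination [5] and a rule for lower bounds based on unique fixed points [6]. Kura and Unno [7] give translations between several supermartingale notions, and a distribution-valued one that is complete for almost-sure Streett conditions on Markov chains. Abate et al. [8] obtain complete scalar-valued certificates for that problem on countable chains.

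At the level of lattices, the progress measures of Hasuo, Shimizu and Cîrstea [9] are sound and complete for nested fixed points; see also [10], [11], [12]. Their ordinals are chosen after the system is given, so they do not by themselves decide whether a fixed domain suffices.

The closest precedent for our converses is the theory of *universal graphs* [13], [14], where every graph of a given size that satisfies an objective maps into one ordered graph. To our knowledge, no such result is known for general functors and truth values.

### B. Contributions

Throughout, $F$ is an endofunctor on $\mathbf{Sets}$ and $\sigma$ is a monotone modality on a complete lattice, as in [1].

*1) Bounded Soundness:* Every sound local rule proves only what a fixed stage of the fixed-point iteration proves (Thm. III.4). In particular, the right-hand side of (1) can be replaced by its $\lambda$-th approximant, where $|\lambda|\le|R\times R|$ and $\lambda$ does not depend on $c$. For infinite $R$ this bound is optimal.

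*2) Completeness:* A complete ranking domain exists exactly when one ordinal bounds the iteration in all coalgebras (Thm. III.9). Otherwise no set of sound local rules is complete, even in the limit. A bound exists whenever $F$ is accessible.

*3) The Converse of Soundness:* Let $F$ preserve weak pullbacks. A local rule translates into a ranking domain, with its claims unchanged, if and only if it is sound and its claims form an invariant (Thm. IV.1). The translation is a function on labels and does not look at the system. The target can be chosen to depend only on $\sigma$ and the number of labels. Counterexamples show that neither hypothesis can be omitted.

*4) Parity Conditions:* We generalize corecursiveness to systems with priorities. We prove soundness for all $F$ (Thm. V.4), and the existence of complete domains for accessible $F$ (Thm. V.7). For Boolean modalities and nonexpansive real-valued ones, we prove the converse of soundness for every $F$, once unusable labels are deleted (Thm. V.8).

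### C. Organization of this Paper

§II recalls the framework of [1]. §III introduces local rules and treats bounded soundness and completeness. §IV proves the converse of soundness, and §V treats parity conditions. §VI lists open problems. The appendix contains the counterexamples and the proofs of two known lemmas on nested fixed points.

## II. Preliminaries

### A. Fixed Points and Functors

We use the axiom of choice. Function spaces and products are ordered pointwise.

Let $g$ be a monotone map on a complete lattice. By the Knaster–Tarski theorem, $g(u)\le u$ implies $\mu g\le u$, and $u\le g(u)$ implies $u\le\nu g$. The approximants $g^\alpha(\bot)=\bigvee_{\beta<\alpha}g(g^\beta(\bot))$ increase, satisfy $g^{\alpha+1}(\bot)=g(g^\alpha(\bot))$, and eventually equal $\mu g$ [15].

The functor $F$ is *accessible* if there is a cardinal $\kappa$ such that every $t\in FX$ lies in the image of $F\iota$ for some inclusion $\iota\colon Y\hookrightarrow X$ with $|Y|<\kappa$. Every accessible $F$ has a final coalgebra [16].

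The functor $F$ *preserves weak pullbacks* if the following holds for all $f\colon X\to Z$ and $g\colon Y\to Z$ with pullback $P$. Whenever $Ff(t)=Fg(t')$, some element of $FP$ projects to both $t$ and $t'$. Polynomial functors, the powerset functor $\mathcal P$ and the discrete distribution functor $\mathcal D$ have this property, and so do their products and composites.

### B. Modalities and Ranking Domains

**Definition II.1** (monotone algebra). An algebra $r\colon FR\to R$ on a complete lattice is *monotone* if $f\le g$ implies $r\circ Ff\le r\circ Fg$ for all $f,g\colon X\to R$. For a coalgebra $c\colon X\to FX$ we put

$$\Phi_{c,r}(f)=r\circ Ff\circ c,\qquad r_c^\alpha=\Phi_{c,r}^\alpha(\bot).$$

A *modality* is a monotone algebra $\sigma\colon F\Omega\to\Omega$, and $[\![\mu\sigma]\!]_c=\mu\Phi_{c,\sigma}$.

Taking $c$ constant shows that $r$ is monotone exactly when every $\Phi_{c,r}$ is. This is the form of the assumption in [1].

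**Definition II.2** (ranking domain [1]). A *ranking domain* for $\sigma$ is a pair $(r,q)$ such that:

1. $r\colon FR\to R$ is a monotone algebra;
2. $q\colon R\to\Omega$ preserves all joins;
3. $q\circ r\le\sigma\circ Fq$;
4. $r$ is *corecursive* [4], that is, each $\Phi_{c,r}$ has exactly one fixed point.

A *ranking arrow* for $c$ is a map $b\colon X\to R$ with $b\le\Phi_{c,r}(b)$. The domain is *complete* if every $c$ has a ranking arrow $b$ with $q\circ b=[\![\mu\sigma]\!]_c$.

**Theorem II.3** ([1, Thm. III.12]). *Every ranking arrow $b$ for $c$ satisfies $q\circ b\le[\![\mu\sigma]\!]_c$.*

**Example II.4.** We use the two running examples of [1]. In both, the second component of $FX$ marks the accepting states, and $\sigma(-,1)=1$.

- *Two-player games:* $FX=\mathcal P\mathcal PX\times\{0,1\}$, $\Omega=\{0,1\}$ and $\sigma(\Gamma,0)=\bigvee_{S\in\Gamma}\bigwedge S$.
- *Probabilistic transition systems (PTSs):* $FX=\mathcal DX\times\{0,1\}$, $\Omega=[0,1]$, and $\sigma(\delta,0)$ is the mean of $\delta$.

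The least fixed points are the winning region for reachability and the reachability probability, respectively.

## III. Local Rules and Completeness

### A. Local Rules

**Definition III.1** (local rule). A *local rule* is a triple $(A,V,h)$. It consists of a set $A$ of *labels*, a subset $V(a)\subseteq FA$ for each $a\in A$, and a map $h\colon A\to\Omega$ of *claims*. A *certificate* for $c\colon X\to FX$ is a map $b\colon X\to A$ such that

$$Fb(c(x))\in V(b(x))\qquad\text{for all }x\in X.$$

The rule is *sound* if $h\circ b\le[\![\mu\sigma]\!]_c$ for all $c$ and all certificates $b$ for $c$. It is *inductive* if $h(a)\le\sigma(Fh(t))$ whenever $t\in V(a)$.

No order or algebra is assumed on $A$, and $V$ is arbitrary.

**Definition III.2** (translation). A *translation* of $(A,V,h)$ into $(r,q)$ is a map $\rho\colon A\to R$ such that $h\le q\circ\rho$ and

$$\rho(a)\le r(F\rho(t))\qquad\text{whenever }t\in V(a).$$

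It is *exact* if $h=q\circ\rho$.

A translation turns every certificate $b$ into a ranking arrow $\rho\circ b$. By Thm. II.3, a rule with a translation into a ranking domain is therefore sound. Moreover, for $t\in V(a)$,

$$q(\rho(a))\le q(r(F\rho(t)))\le\sigma(F(q\circ\rho)(t)).\tag{2}$$

So a rule with an exact translation is also inductive.

**Example III.3.** A ranking domain is a local rule, with $A=R$, $V(a)=\{t\mid a\le r(t)\}$ and $h=q$.

For PTSs, the *$\varepsilon$-additive ranking supermartingales* form a local rule with $A=[0,\infty]$. The set $V(a)$ consists of all $(\delta,1)$ and of those $(\delta,0)$ with $\mathrm{mean}(\delta)+\varepsilon\le a$. The claim $h(a)$ is $1$ if $a<\infty$ and $0$ otherwise.

The rule of [6], applied to PTSs, is a local rule whose labels are triples of numbers. Methods with global side conditions, such as finiteness of sublevel sets, are not covered by Def. III.1.

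### B. Bounded Soundness

Fix a local rule. For $P\subseteq A\times\Omega$, with projections $\pi_1$ and $\pi_2$, put

$$G(P)=\{(a,u)\mid\exists s\in FP.\ F\pi_1(s)\in V(a)\text{ and }\sigma(F\pi_2(s))\le u\}.$$

The map $G$ is monotone. Define

$$P_\alpha=\bigcap_{\beta<\alpha}G(P_\beta),$$

so that $P_0=A\times\Omega$. This sequence decreases, and hence $P_{\alpha+1}=G(P_\alpha)$.

The *depth* of the rule is the least $\lambda$ with $P_{\lambda+1}=P_\lambda$. The sequence is constant from there on. Each earlier step removes a new pair, so the depth has cardinality at most $|A\times\Omega|$.

**Theorem III.4** (bounded soundness). *For a local rule of depth at most $\lambda$, the following are equivalent.*

1. *The rule is sound.*
2. *$h(a)\le u$ for all $(a,u)\in P_\lambda$.*
3. *$h\circ b\le\sigma_c^\lambda$ for every coalgebra $c$ and every certificate $b$ for $c$.*

*Proof.* $(1\Rightarrow2)$ We have $P_\lambda=G(P_\lambda)$. Choosing a witness $s$ for each pair gives a coalgebra $e\colon P_\lambda\to FP_\lambda$. By the definition of $G$, the map $\pi_1$ is a certificate for $e$, and $\Phi_{e,\sigma}(\pi_2)\le\pi_2$. Hence $h\circ\pi_1\le[\![\mu\sigma]\!]_e\le\pi_2$.

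$(2\Rightarrow3)$ We show by induction on $\alpha$ that $(b(x),\sigma_c^\alpha(x))\in P_\alpha$ for all $x$. Let $\beta<\alpha$. By the induction hypothesis, $k=\langle b,\sigma_c^\beta\rangle$ is a map $X\to P_\beta$. The element $s=Fk(c(x))$ satisfies

$$F\pi_1(s)=Fb(c(x))\in V(b(x)),\qquad\sigma(F\pi_2(s))=\sigma_c^{\beta+1}(x)\le\sigma_c^\alpha(x).$$

So the pair lies in $G(P_\beta)$ for every $\beta<\alpha$, as required. Now take $\alpha=\lambda$.

$(3\Rightarrow1)$ This follows from $\sigma_c^\lambda\le[\![\mu\sigma]\!]_c$. ∎

The argument is modeled on the separation and boundedness theorems for analytic sets [17]. We run the given rule, which proves lower bounds, against Knaster–Tarski induction, which proves upper bounds, and record when each pair becomes untenable.

**Corollary III.5.** *For every ranking domain $(r,q)$ there is an ordinal $\lambda$ with $|\lambda|\le|R\times R|$ such that $q\circ b\le\sigma_c^\lambda$ for all $c$ and all ranking arrows $b$ for $c$.*

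*Proof.* Regard $r$ itself as the modality, and take the rule with $A=R$, $V(a)=\{t\mid a\le r(t)\}$ and $h=\mathrm{id}$. Its certificates are the ranking arrows. It is sound, because $b\le\nu\Phi_{c,r}=\mu\Phi_{c,r}$. Thm. III.4 gives $b\le r_c^\lambda$, where $\lambda$ is its depth. Finally, induction on $\alpha$ gives

$$q\circ r_c^\alpha=\bigvee_{\beta<\alpha}q\circ\Phi_{c,r}(r_c^\beta)\le\bigvee_{\beta<\alpha}\Phi_{c,\sigma}(q\circ r_c^\beta)\le\sigma_c^\alpha.\qquad∎$$

**Example III.6.** Consider the game whose states are the ordinals below some $\theta$, with $c(\alpha)=(\{\{\beta\mid\beta<\alpha\}\},0)$. Here $\sigma_c^\beta(\alpha)=1$ exactly when $\alpha<\beta$. The ranking domain of ordinals $\le\theta$ [1, Example III.15] certifies every state, by $b(\alpha)=\alpha$.

If $\kappa$ is infinite and $\kappa\le\theta<\kappa^+$, this domain has $\kappa$ elements. So no ordinal below $\kappa^+$ serves in Cor. III.5 for all domains of size $\kappa$.

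### C. Complete Ranking Domains

The following domain stores a sequence of approximants at each state. It generalizes the distribution-valued domain of [1, Prop. IV.7].

**Definition III.7** (chain domain). Let $\lambda$ be an ordinal. For $z\in\Omega^\lambda$ and $\alpha\le\lambda$, put $q_\alpha(z)=\bigvee_{\beta<\alpha}z_\beta$. The *chain domain* $C_\lambda(\sigma)$ has carrier $\Omega^\lambda$, the map $q=q_\lambda$, and the algebra

$$r(t)_\alpha=\sigma(Fq_\alpha(t))\qquad(\alpha<\lambda).$$

**Proposition III.8.** *$C_\lambda(\sigma)$ is a ranking domain. The fixed point $f$ of $\Phi_{c,r}$ satisfies $q\circ f=\sigma_c^\lambda$.*

*Proof.* Each $q_\alpha$ preserves joins, which gives Cond. 1 and 2 of Def. II.2. Cond. 3 follows from $q_\alpha\le q$.

A map $f\colon X\to\Omega^\lambda$ is a fixed point exactly when its components satisfy $f_\alpha=\Phi_{c,\sigma}(\bigvee_{\beta<\alpha}f_\beta)$. This recursion has the unique solution $f_\alpha=\sigma_c^{\alpha+1}$. ∎

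Call a set of local rules *jointly complete* if, for every $c$, the property $[\![\mu\sigma]\!]_c$ is the join of the maps $h\circ b$ over all rules in the set and all their certificates for $c$. This allows a bound to be reached only in the limit, as with the $\gamma$-scaled supermartingales of [1].

**Theorem III.9** (completeness). *For every $F$ and $\sigma$, the following are equivalent.*

1. *Some ranking domain for $\sigma$ is complete.*
2. *Some set of sound local rules is jointly complete.*
3. *There is an ordinal $\lambda$ with $\sigma_c^\lambda=[\![\mu\sigma]\!]_c$ for all $c$.*

*For $\lambda$ as in 3, the domain $C_\lambda(\sigma)$ is complete. If $F$ is accessible, then these conditions hold, and some $C_\lambda(\sigma)$ satisfies $q\circ r=\sigma\circ Fq$.*

*Proof.* $(1\Rightarrow2)$ holds by Example III.3 and Thm. II.3. For $(2\Rightarrow3)$, let $\lambda$ bound the depths of all rules in the set and apply Thm. III.4. Prop. III.8 shows that $C_\lambda(\sigma)$ is complete for $\lambda$ as in 3, which gives $(3\Rightarrow1)$.

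Let $F$ be accessible with bound $\kappa$. Choose an infinite regular cardinal $\lambda$ above $\kappa$ and $|\Omega|$. For each $z\in\Omega^\lambda$, the increasing sequence $(q_\alpha(z))_{\alpha<\lambda}$ takes fewer than $\lambda$ values. It is therefore eventually constant, with value $q(z)$.

Let $t=F\iota(t')$, where $\iota\colon Y\hookrightarrow\Omega^\lambda$ and $|Y|<\kappa$. By regularity there is an $\alpha<\lambda$ with $q_\alpha\circ\iota=q\circ\iota$. Hence

$$\sigma(Fq(t))=\sigma(Fq_\alpha(t))=r(t)_\alpha\le q(r(t)).$$

So $q\circ r=\sigma\circ Fq$. With $f$ as in Prop. III.8, it follows that $\sigma_c^\lambda=q\circ f$ is a fixed point of $\Phi_{c,\sigma}$. This is condition 3. ∎

In the modal $\mu$-calculus, the least $\lambda$ as in 3 is studied under the name *closure ordinal* [18], [19].

**Example III.10.** For two-player games, Example III.6 violates condition 3. The incompleteness found in [1, Example III.17] is thus shared by every sound local rule.

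For stochastic games with countable demonic choice, take $FX=\mathcal P\mathcal P_{\mathrm c}\mathcal DX\times\{0,1\}$, where $\mathcal P_{\mathrm c}$ forms countable subsets. Put $\Omega=[0,1]$, $\sigma(\Gamma,1)=1$ and

$$\sigma(\Gamma,0)=\bigvee_{S\in\Gamma}\bigwedge_{\delta\in S}\mathrm{mean}(\delta).$$

Each demonic choice set involves only countably many states. At each of them the increasing $\omega_1$-sequence of approximants is eventually constant. So $\sigma_c^{\omega_1+1}=\sigma_c^{\omega_1}$, and $C_{\omega_1}(\sigma)$ is complete although $F$ is not accessible.

The equality $q\circ r=\sigma\circ Fq$ is the sufficient condition for completeness in [1, Prop. III.18]. It cannot be added to the list of equivalent conditions.

**Proposition III.11.** *There are $F$ and $\sigma$, with $\Omega$ finite, such that $C_\omega(\sigma)$ is complete but no ranking domain satisfies $q\circ r=\sigma\circ Fq$.*

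The proof is in Appendix A.

## IV. Universal Ranking Domains

By Thm. III.4 and Prop. III.8, whatever a sound rule proves is also proved by a ranking arrow. That arrow, however, is obtained by solving the system. We now obtain one by relabeling the given certificate.

**Theorem IV.1** (converse of soundness). *Let $F$ preserve weak pullbacks. For every ordinal $\lambda$ there is a ranking domain $U_\lambda(\sigma)$ for $\sigma$ such that the following are equivalent for each local rule of depth at most $\lambda$.*

1. *The rule is sound and inductive.*
2. *The rule has an exact translation into $U_\lambda(\sigma)$.*
3. *The rule has an exact translation into some ranking domain for $\sigma$.*

In particular, if $\kappa\ge|\Omega|$ is infinite, the single domain $U_{\kappa^+}(\sigma)$ serves for all rules with at most $\kappa$ labels. We assume in §IV-A and §IV-B that $F$ preserves weak pullbacks.

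### A. The Construction

A label may constrain a truth value without giving a useful lower bound for it. For instance, it may say only that a probability is positive. We therefore pass from truth values to sets of possible truth values.

Let $\Omega^\sharp$ be the lattice of upward closed subsets of $\Omega$, ordered by *reverse* inclusion. Its joins are intersections. The map ${\uparrow}\colon\Omega\to\Omega^\sharp$ given by ${\uparrow}u=\{u'\mid u\le u'\}$ preserves joins.

For $k\colon X\to\Omega^\sharp$, put $E_k=\{(x,u)\mid u\in k(x)\}$. Define $\sigma^\sharp\colon F\Omega^\sharp\to\Omega^\sharp$ by

$$\sigma^\sharp(t)=\{u\mid\exists s\in FE_{\mathrm{id}}.\ F\pi_1(s)=t\text{ and }\sigma(F\pi_2(s))\le u\}.$$

**Lemma IV.2.** *For $k\colon X\to\Omega^\sharp$ and $t\in FX$,*

$$\sigma^\sharp(Fk(t))=\{u\mid\exists s\in FE_k.\ F\pi_1(s)=t\text{ and }\sigma(F\pi_2(s))\le u\}.\tag{3}$$

*The algebra $\sigma^\sharp$ is monotone, and $(\sigma^\sharp)_c^\alpha={\uparrow}\circ\sigma_c^\alpha$ for all $c$ and $\alpha$.*

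*Proof.* The set $E_k$ is the pullback of $k$ and $\pi_1\colon E_{\mathrm{id}}\to\Omega^\sharp$. Its legs are $\pi_1$ and $j(x,u)=(k(x),u)$. So $Fj$ maps the elements of $FE_k$ over $t$ to elements of $FE_{\mathrm{id}}$ over $Fk(t)$. It reaches all of them, because $F$ preserves weak pullbacks. Since $\pi_2\circ j=\pi_2$, this proves (3).

If $k\le k'$, then $E_{k'}\subseteq E_k$. So (3) gives monotonicity.

Next let $f\colon X\to\Omega$. We claim that

$$\sigma^\sharp(F({\uparrow}\circ f)(t))={\uparrow}\sigma(Ff(t)).$$

On $E_{{\uparrow}\circ f}$ we have $f\circ\pi_1\le\pi_2$. Hence each $s$ over $t$ satisfies $\sigma(Ff(t))\le\sigma(F\pi_2(s))$, with equality for $s=F\langle\mathrm{id},f\rangle(t)$. The claim follows from (3). As ${\uparrow}$ preserves joins, the last statement of the lemma follows by induction on $\alpha$. ∎

Write $Z$, $r^\sharp$ and $q^\sharp_\alpha$ for the carrier, the algebra and the partial joins of $C_\lambda(\sigma^\sharp)$. For $z\in Z$, let $v(z)$ be the meet in $\Omega$ of the set $q_\lambda^\sharp(z)$.

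The map $v\colon Z\to\Omega$ is monotone, but it need not satisfy Cond. 2 and 3 of Def. II.2. We repair this by storing the claim in a separate component.

**Definition IV.3.** The domain $U_\lambda(\sigma)$ has carrier $U=\{(z,u)\in Z\times\Omega\mid u\le v(z)\}$, the map $q=\pi_2$, and the algebra

$$r(t)=\bigl(z_t,\ v(z_t)\wedge\sigma(F\pi_2(t))\bigr),\qquad\text{where }z_t=r^\sharp(F\pi_1(t)).$$

**Lemma IV.4.** *$U_\lambda(\sigma)$ is a ranking domain for $\sigma$.*

*Proof.* Since $v$ is monotone, $U$ is closed under all joins of $Z\times\Omega$. So $U$ is a complete lattice and $q$ preserves joins. The algebra $r$ is monotone because $r^\sharp$, $v$ and $\sigma$ are. The inequality $q\circ r\le\sigma\circ Fq$ holds by definition.

A fixed point of $\Phi_{c,r}$ is a pair of maps $f\colon X\to Z$ and $g\colon X\to\Omega$ with

$$f=\Phi_{c,r^\sharp}(f),\qquad g=(v\circ f)\wedge\Phi_{c,\sigma}(g).$$

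By Prop. III.8 the first equation has a unique solution. By the same proposition and Lem. IV.2, it satisfies $v\circ f=\sigma_c^\lambda$. The second equation becomes

$$g=\sigma_c^\lambda\wedge\Phi_{c,\sigma}(g).$$

It is solved by $g=\sigma_c^\lambda$, and every solution $g$ lies below $\sigma_c^\lambda$.

Conversely, let $g$ be a solution. If $\beta<\lambda$ and $\sigma_c^\beta\le g$, then $\sigma_c^{\beta+1}\le\sigma_c^\lambda\wedge\Phi_{c,\sigma}(g)=g$. By induction, $\sigma_c^\lambda\le g$. So the solution is unique. ∎

### B. The Translation

*Proof of Thm. IV.1.* $(2\Rightarrow3)$ is Lem. IV.4, and $(3\Rightarrow1)$ was shown after Def. III.2. We prove $(1\Rightarrow2)$.

For a label $a$, the set $k_\alpha(a)=\{u\mid(a,u)\in P_\alpha\}$ is upward closed. So $k_\alpha$ is a map $A\to\Omega^\sharp$, and $E_{k_\alpha}=P_\alpha$. Define $\rho^\sharp\colon A\to Z$ by $\rho^\sharp(a)_\alpha=k_{\alpha+1}(a)$. Since $P_\alpha=\bigcap_{\beta<\alpha}P_{\beta+1}$, we have

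$$q_\alpha^\sharp\circ\rho^\sharp=k_\alpha\qquad(\alpha\le\lambda).$$

Let $t\in V(a)$ and $\alpha<\lambda$. Comparing (3) with the definition of $G(P_\alpha)$ gives

$$r^\sharp(F\rho^\sharp(t))_\alpha=\sigma^\sharp(Fk_\alpha(t))\subseteq k_{\alpha+1}(a).$$

In the order of $Z$, this says

$$\rho^\sharp(a)\le r^\sharp(F\rho^\sharp(t)).\tag{4}$$

By soundness and Thm. III.4, every element of $k_\lambda(a)$ lies above $h(a)$. That is,

$${\uparrow}h(a)\le q_\lambda^\sharp(\rho^\sharp(a)),\qquad\text{and so}\qquad h(a)\le v(\rho^\sharp(a)).\tag{5}$$

Thus $\rho=\langle\rho^\sharp,h\rangle$ maps $A$ into $U$, and $q\circ\rho=h$.

It remains to check $\rho(a)\le r(F\rho(t))$. In the first component this is (4). In the second we need

$$h(a)\le v(r^\sharp(F\rho^\sharp(t)))\qquad\text{and}\qquad h(a)\le\sigma(Fh(t)).$$

The former follows from (4), (5) and the monotonicity of $v$. The latter is inductiveness. ∎

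Inductiveness was used only in the last step. The remaining sound rules are therefore covered once the truth values are enlarged.

**Corollary IV.5.** *Let $F$ preserve weak pullbacks. A local rule $(A,V,h)$ of depth at most $\lambda$ is sound for $\sigma$ if and only if $(A,V,{\uparrow}\circ h)$ translates into $C_\lambda(\sigma^\sharp)$.*

*Proof.* If the rule is sound, (4) and (5) show that $\rho^\sharp$ is a translation. The converse follows from Thm. II.3, since $[\![\mu\sigma^\sharp]\!]_c={\uparrow}\circ[\![\mu\sigma]\!]_c$ by Lem. IV.2. ∎

### C. Examples and Limits

**Example IV.6** (additive supermartingales). For the supermartingale rule of Example III.3, an exact translation into the simpler domain $C_\omega(\sigma)$ can be read off from Markov's inequality:

$$\rho(a)_n=\max\Bigl\{0,\ 1-\frac{a}{(n+1)\varepsilon}\Bigr\}.$$

Clearly $q\circ\rho=h$. At accepting transitions $r$ takes the top value, so there is nothing to check.

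Let $\mathrm{mean}(\delta)+\varepsilon\le a$ and $\rho(a)_n>0$. Then $\varepsilon\le a<(n+1)\varepsilon$, so $n\ge1$ and

$$r(F\rho(\delta,0))_n=\sum_{a'}\delta(a')\,\rho(a')_{n-1}\ \ge\ 1-\frac{a-\varepsilon}{n\varepsilon}\ \ge\ 1-\frac{a}{(n+1)\varepsilon}.$$

Each $\rho(a)$ is a cumulative distribution function on $\mathbb N\cup\{\infty\}$, and on such sequences $r$ is the algebra of [1, Prop. IV.7]. So a fixed change of labels turns additive supermartingales into distribution-valued ranking functions. The reduction in the appendix of [1] uses the solution of the given system instead.

**Proposition IV.7.** *In each of the following cases there is a sound local rule with two labels that has no translation, exact or not, into any ranking domain for its modality.*

1. *$F$ is polynomial and the rule is not inductive.*
2. *The rule is inductive, $\Omega$ is finite, and $F$ does not preserve weak pullbacks.*

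The proof is in Appendix B.

## V. Ranking Domains for Parity Conditions

### A. Nested Fixed Points

Let $L$ be a complete lattice, let $f\colon L^d\to L$ be monotone, and let $O\subseteq\{1,\dots,d\}$. We define $\mathrm{fix}_Of\in L$ by induction on $d$. For $d=0$ it is the constant $f$. For $d>0$, put $g(w)=\mathrm{fix}_{O\setminus\{d\}}f(-,w)$. Then $\mathrm{fix}_Of$ is $\mu g$ if $d\in O$, and $\nu g$ otherwise.

Reversing the order of $L$ and complementing $O$ leaves this element unchanged. We refer to this as *duality*.

Fix an ordinal $\lambda$. An *$O$-signature* is a map $\gamma\colon O\to\lambda+1$. Signatures are ordered componentwise, and $\bar\lambda$ denotes the largest one. For $1\le i\le d$, let $S_i(\gamma)$ be the set of signatures $\gamma'$ with

$$\gamma'_j=\gamma_j\ \ (j>i),\qquad\gamma'_j=\lambda\ \ (j<i),\qquad\gamma'_i<\gamma_i\ \text{ if }i\in O.$$

These sets have the following property:

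$$\text{if }\gamma\le\delta\text{ and }\gamma'\in S_i(\gamma),\text{ then }\gamma'\le\delta'\text{ for some }\delta'\in S_i(\delta).\tag{6}$$

Indeed, let $\delta'$ agree with $\delta$ above $i$ and with $\gamma'$ elsewhere.

A *measure* for $f$ is a map $m$ from signatures to $L$ such that

$$m(\gamma)\le f\Bigl(\bigvee m[S_1(\gamma)],\dots,\bigvee m[S_d(\gamma)]\Bigr)\qquad\text{for all }\gamma.$$

We call $\lambda$ *large* for $L$ if, for every monotone map on $L$, the iterations from $\bot$ and from $\top$ have both converged at stage $\lambda$. Every cardinal above $|L|$ is large.

**Lemma V.1.** *Every measure $m$ satisfies $m(\bar\lambda)\le\mathrm{fix}_Of$. If $\lambda$ is large for $L$, some measure attains equality.*

**Lemma V.2.** *The element $w=\mathrm{fix}_Of$ satisfies $w=f(w,\dots,w)$. If $f'\colon L'^d\to L'$ is monotone, $Q\colon L\to L'$ preserves joins and $Q\circ f\le f'\circ Q^d$, then $Q(\mathrm{fix}_Of)\le\mathrm{fix}_Of'$.*

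Neither lemma is new. Lem. V.1 is a form of the progress measure theorem of [9], which goes back to [20], [21]. The transfer property in Lem. V.2 is standard; see [22]. Both are proved in Appendix C.

### B. Soundness and Completeness

Fix a *priority map* $p\colon F1\to\{1,\dots,d\}$. For $t\in FX$, write $p(t)$ for the priority of its image in $F1$. Then $p(Ff(t))=p(t)$ for every $f$.

From now on $O$ is the set of odd priorities, and $I$ is the set of $O$-signatures. For a monotone algebra $r$ and a coalgebra $c$, put

$$\Phi^p_{c,r}(u_1,\dots,u_d)(x)=r\bigl(Fu_{p(c(x))}(c(x))\bigr),\qquad[\![r]\!]^p_c=\mathrm{fix}_O\,\Phi^p_{c,r}.$$

For games, $[\![\sigma]\!]_c^p$ is the usual fixed-point expression for the winning region of a parity condition [20]. A local rule is *$p$-sound* if $h\circ b\le[\![\sigma]\!]_c^p$ for all $c$ and all certificates $b$. Completeness now also refers to $[\![\sigma]\!]^p_c$.

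**Definition V.3** (parity ranking domain). A monotone algebra $r$ is *$p$-corecursive* if $[\![r]\!]^p_c=\nu\Phi_{c,r}$ for all $c$. A *parity ranking domain* is a pair $(r,q)$ that satisfies Cond. 1–3 of Def. II.2 and in which $r$ is $p$-corecursive. Ranking arrows and translations are defined as before.

For $d=1$ the new condition reads $\mu\Phi_{c,r}=\nu\Phi_{c,r}$, which is corecursiveness. So the following theorem contains Thm. II.3.

**Theorem V.4** (soundness). *In a parity ranking domain, every ranking arrow $b$ for $c$ satisfies $q\circ b\le[\![\sigma]\!]_c^p$.*

*Proof.* We have $b\le\nu\Phi_{c,r}=[\![r]\!]_c^p$. By Cond. 2 and 3, Lem. V.2 applies to $Q=q\circ(-)$, $f=\Phi^p_{c,r}$ and $f'=\Phi^p_{c,\sigma}$. It gives $q\circ[\![r]\!]^p_c\le[\![\sigma]\!]_c^p$. ∎

**Definition V.5.** For $z\in\Omega^I$, put $q_{i,\gamma}(z)=\bigvee z[S_i(\gamma)]$. The domain $C^p_\lambda(\sigma)$ has carrier $\Omega^I$, the map $q(z)=\bigvee z[I]$, and the algebra

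$$r(t)(\gamma)=\sigma(Fq_{p(t),\gamma}(t)).$$

Up to exchanging the arguments $x$ and $\gamma$, its ranking arrows for $c$ are exactly the measures for $\Phi^p_{c,\sigma}$. For $d=1$ it is $C_{\lambda+1}(\sigma)$.

**Proposition V.6.** *$C_\lambda^p(\sigma)$ is a parity ranking domain.*

*Proof.* Cond. 1–3 hold because $q$ and all $q_{i,\gamma}$ preserve joins and $q_{i,\gamma}\le q$.

Let $b=\nu\Phi_{c,r}$. By Lem. V.2, $[\![r]\!]_c^p$ is a fixed point of $\Phi_{c,r}$, so it lies below $b$. For the other inequality, define $M\colon I\to(\Omega^I)^X$ by

$$M(\delta)(x)(\gamma)=\begin{cases}b(x)(\gamma)&\text{if }\gamma\le\delta,\\\bot&\text{otherwise.}\end{cases}$$

Let $\gamma\le\delta$, $i=p(c(x))$ and $M_i=\bigvee M[S_i(\delta)]$. By (6), $q_{i,\gamma}\circ b\le q_{i,\gamma}\circ M_i$. Hence

$$b(x)(\gamma)=\sigma\bigl(F(q_{i,\gamma}\circ b)(c(x))\bigr)\le r\bigl(FM_i(c(x))\bigr)(\gamma).$$

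So $M$ is a measure for $\Phi_{c,r}^p$. Lem. V.1 gives $b=M(\bar\lambda)\le[\![r]\!]^p_c$. ∎

**Theorem V.7** (completeness). *If $F$ is accessible, then $C_\lambda^p(\sigma)$ is complete for some $\lambda$.*

*Proof.* Let $\zeta\colon W\to FW$ be a final coalgebra, and let $\lambda$ be large for $\Omega^W$. By Lem. V.1 there is a ranking arrow $b$ for $\zeta$ with $q\circ b\ge[\![\sigma]\!]_\zeta^p$.

Let $k$ be the homomorphism from $c$ to $\zeta$. Then $b\circ k$ is a ranking arrow for $c$. Precomposition with $k$ preserves all joins and meets, and

$$\Phi^p_{\zeta,\sigma}(u_1,\dots,u_d)\circ k=\Phi^p_{c,\sigma}(u_1\circ k,\dots,u_d\circ k).$$

Lem. V.2 and its dual give $[\![\sigma]\!]_\zeta^p\circ k=[\![\sigma]\!]_c^p$. So $q\circ b\circ k\ge[\![\sigma]\!]^p_c$, and Thm. V.4 gives equality. ∎

### C. The Converse of Soundness

Call $\sigma$ *nonexpansive* if $\Omega$ is a nonempty closed subset of $[0,\infty]$, with the usual order, and

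$$f\le g+\varepsilon\quad\Longrightarrow\quad\sigma\circ Ff\le\sigma\circ Fg+\varepsilon$$

for all $f,g\colon X\to\Omega$ and all real $\varepsilon>0$. Every modality on $\{0,1\}$ is nonexpansive. So are the modalities for PTSs and stochastic games, and their variants on $[0,\infty]$ with additive costs.

We assume below that every $V(a)$ is nonempty. Any rule can be brought into this form without changing its certificates. Let $\iota\colon A'\hookrightarrow A$ include the labels that occur in some certificate, and replace $V(a)$ by $(F\iota)^{-1}(V(a))$ for $a\in A'$.

**Theorem V.8** (converse of soundness for parity conditions). *Let $F$ be arbitrary and $\sigma$ nonexpansive. Let $(A,V,h)$ be a local rule with all $V(a)$ nonempty, and put $\lambda=(|A|+\aleph_0)^+$. The rule is $p$-sound if and only if it translates into $C_\lambda^p(\sigma)$.*

*Proof.* A translation implies $p$-soundness by Thm. V.4 and Prop. V.6. Assume now that the rule is $p$-sound.

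The ordinal $\lambda$ is large for $\Omega^A$. Indeed, each strict step of an increasing or decreasing sequence crosses some rational number at some label, and no such pair is crossed twice.

Define $\Psi\colon(\Omega^A)^d\to\Omega^A$ and $w\in\Omega^A$ by

$$\Psi(u_1,\dots,u_d)(a)=\inf_{t\in V(a)}\sigma(Fu_{p(t)}(t)),\qquad w=\mathrm{fix}_O\Psi .$$

We first prove $h\le w$, by building a certified coalgebra whose values exceed $w$ by arbitrarily little.

*Step 1: the coalgebra.* Let $J$ be the set of signatures for the *even* priorities, and write $T_i(\gamma)$ for their successor sets. By the dual of Lem. V.1 there is a map $n\colon J\to\Omega^A$ with $n(\bar\lambda)=w$ and

$$n(\gamma)\ge\Psi(n_1(\gamma),\dots,n_d(\gamma)),\qquad\text{where }n_i(\gamma)=\bigwedge n[T_i(\gamma)].$$

Let $X=A\times J\times(0,1]$. For $x=(a,\gamma,\varepsilon)$, choose $t_x\in V(a)$ such that, with $i=p(t_x)$,

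$$\sigma\bigl(F(n_i(\gamma))(t_x)\bigr)\le n(\gamma)(a)+\varepsilon/3.\tag{7}$$

If $T_i(\gamma)$ is nonempty, choose for each $a'\in A$ a signature $\gamma_{a'}\in T_i(\gamma)$ with

$$n(\gamma_{a'})(a')\le n_i(\gamma)(a')+\varepsilon/3.\tag{8}$$

If it is empty, put $\gamma_{a'}=\gamma$.

Define $k_x\colon A\to X$ by $k_x(a')=(a',\gamma_{a'},\varepsilon/3)$, and put $c(x)=Fk_x(t_x)$. The first projection $b\colon X\to A$ satisfies $b\circ k_x=\mathrm{id}$. So $Fb(c(x))=t_x$, and $b$ is a certificate for $c$.

*Step 2: an upper bound for its values.* For $y\ge\min\Omega$, let $\lfloor y\rfloor$ be the largest element of $\Omega$ that is at most $y$. It exists because $\Omega$ is closed. Define $N\colon J\to\Omega^X$ by

$$N(\delta)(a,\gamma,\varepsilon)=\begin{cases}\lfloor n(\gamma)(a)+\varepsilon\rfloor&\text{if }\gamma\le\delta,\\\top&\text{otherwise,}\end{cases}$$

and put $N_i(\delta)=\bigwedge N[T_i(\delta)]$. We claim that

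$$N(\delta)\ge\Phi^p_{c,\sigma}(N_1(\delta),\dots,N_d(\delta)).\tag{9}$$

It suffices to check this at $x=(a,\gamma,\varepsilon)$ with $\gamma\le\delta$. Let $i=p(t_x)=p(c(x))$. Then

$$N_i(\delta)\circ k_x\le n_i(\gamma)+2\varepsilon/3.$$

If $T_i(\gamma)$ is empty, this holds because $n_i(\gamma)=\top$. Otherwise (6) places each $\gamma_{a'}$ below some element of $T_i(\delta)$. Hence $N_i(\delta)(k_x(a'))\le n(\gamma_{a'})(a')+\varepsilon/3$, and (8) applies.

Nonexpansiveness and (7) now give

$$\sigma\bigl(F(N_i(\delta))(c(x))\bigr)=\sigma\bigl(F(N_i(\delta)\circ k_x)(t_x)\bigr)\le n(\gamma)(a)+\varepsilon.$$

The left-hand side lies in $\Omega$, so it is at most $N(\delta)(x)$. This proves (9).

By the dual of Lem. V.1, $[\![\sigma]\!]_c^p\le N(\bar\lambda)$. Applying $p$-soundness to $b$ yields

$$h(a)\le[\![\sigma]\!]_c^p(a,\bar\lambda,\varepsilon)\le w(a)+\varepsilon$$

for all $a$ and $\varepsilon$. Therefore $h\le w$.

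*Step 3: the translation.* By Lem. V.1 there is a measure $m\colon I\to\Omega^A$ for $\Psi$ with $m(\bar\lambda)=w$. Put $\rho(a)(\gamma)=m(\gamma)(a)$. Then $q\circ\rho\ge w\ge h$, and $\bigvee m[S_i(\gamma)]=q_{i,\gamma}\circ\rho$. For $t\in V(a)$, the measure condition and the definition of $\Psi$ give

$$\rho(a)(\gamma)\le\sigma\bigl(F(q_{p(t),\gamma}\circ\rho)(t)\bigr)=r(F\rho(t))(\gamma).$$

So $\rho$ is a translation. ∎

For $d=1$ this shows that, with a nonexpansive modality, the chain domains already subsume all sound local rules. Neither inductiveness nor preservation of weak pullbacks is then needed. For graphs with purely demonic choice, the theorem specializes to the known universality of signatures for parity conditions [14], [21].

**Corollary V.9.** *Let $\sigma$ be nonexpansive. If some set of $p$-sound local rules is jointly complete, then some $C_\lambda^p(\sigma)$ is complete.*

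*Proof.* Delete the unusable labels of each rule. The proof of Thm. V.8 works for every larger $\lambda$, so all the rules translate into one $C_\lambda^p(\sigma)$. For each $c$, the greatest ranking arrow lies above all translated certificates. Its image under $q$ is therefore at least $[\![\sigma]\!]^p_c$, and Thm. V.4 gives equality. ∎

## VI. Conclusions and Future Work

For functors that preserve weak pullbacks, the axioms of [1] describe all sound inductive local rules up to a change of labels. For every functor, the existence of a complete ranking domain is decided by the closure ordinal. For parity conditions we obtained soundness in general, completeness for accessible functors, and the converse of soundness for nonexpansive modalities.

Several questions remain. We do not know whether Thm. IV.1 extends to parity conditions over arbitrary lattices, nor which rules translate when $F$ does not preserve weak pullbacks. Our proofs use choice and transfinite labels. They give no synthesis algorithm, and a version for measurable spaces would need measurable selections.

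Kori [23] characterizes the global trace condition of non-wellfounded proofs by the recursiveness of ordinal-annotated coalgebras. It would be useful to know whether that result and the converses proved here are formally related.

## References

[1] N. Urabe, M. Hara and I. Hasuo, "Categorical liveness checking by corecursive algebras," LICS 2017. arXiv:1704.04872.

[2] R. W. Floyd, "Assigning meanings to programs," Proc. Symposia in Applied Mathematics 19, 1967.

[3] A. Chakarov and S. Sankaranarayanan, "Probabilistic program analysis with martingales," CAV 2013.

[4] V. Capretta, T. Uustalu and V. Vene, "Corecursive algebras: a study of general structured corecursion," SBMF 2009.

[5] R. Majumdar and V. R. Sathiyanarayana, "Sound and complete proof rules for probabilistic termination," POPL 2025.

[6] S. Kura, H. Unno and T. Tsukada, "Supermartingales for unique fixed points: a unified approach to lower bound verification," PLDI 2026. arXiv:2504.04132.

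[7] S. Kura and H. Unno, "A hierarchy of supermartingales for ω-regular verification," PLDI 2026. arXiv:2512.00270.

[8] A. Abate, M. Giacobbe, S. Ichtchenko and D. Roy, "Complete ω-regular supermartingale certificates," arXiv:2605.21134, 2026.

[9] I. Hasuo, S. Shimizu and C. Cîrstea, "Lattice-theoretic progress measures and coalgebraic model checking," POPL 2016.

[10] P. Baldan, B. König, C. Mika-Michalski and T. Padoan, "Fixpoint games on continuous lattices," POPL 2019.

[11] S. Kura and H. Unno, "Solving first-order fixed-point logics via a least-to-greatest transformation based on game semantics," arXiv:2607.10650, 2026.

[12] B. König and K. Messing, "Witnesses for fixpoint games on lattices," ICALP 2026. arXiv:2603.11908.

[13] T. Colcombet, N. Fijalkow, P. Gawrychowski and P. Ohlmann, "The theory of universal graphs for infinite duration games," Logical Methods in Computer Science 18(3), 2022.

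[14] P. Ohlmann, "Characterizing positionality in games of infinite duration over infinite graphs," TheoretiCS 2, 2023.

[15] P. Cousot and R. Cousot, "Constructive versions of Tarski's fixed point theorems," Pacific J. Math. 82(1), 1979.

[16] M. Barr, "Terminal coalgebras in well-founded set theory," Theoretical Computer Science 114(2), 1993.

[17] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[18] M. J. Gouveia and L. Santocanale, "ℵ₁ and the modal μ-calculus," arXiv:1704.03772, 2017.

[19] B. Afshari, G. Barlucchi and G. E. Leigh, "The limit of recursion in state-based systems," arXiv:2511.02594, 2025.

[20] E. A. Emerson and C. S. Jutla, "Tree automata, mu-calculus and determinacy," FOCS 1991.

[21] M. Jurdziński, "Small progress measures for solving parity games," STACS 2000.

[22] P. Baldan, B. König and T. Padoan, "Abstraction, up-to techniques and games for systems of fixpoint equations," CONCUR 2020.

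[23] M. Kori, "Coalgebraic non-wellfounded proofs: recursiveness and GTC," arXiv:2605.15664, 2026.

[24] P. Aczel and N. Mendler, "A final coalgebra theorem," Category Theory and Computer Science, 1989.

## Appendix

### A. Proof of Prop. III.11

Let $FX=\mathcal P(X\times X)\times\{0,1\}$ and $\Omega=\{0,1\}^3$, with coordinates named $\mathsf y,\mathsf n,\mathsf w$. Put $\sigma(S,i)=(i,1-i,j)$, where $j=1$ exactly when one of the following holds:

- (a) every $(u,v)\in S$ has $u_{\mathsf w}=1$;
- (b) every $(u,v)\in S$ has $v_{\mathsf n}=1$;
- (c) some $(u,v)\in S$ has $u_{\mathsf w}=v_{\mathsf y}=1$.

This algebra is monotone. In any coalgebra, the coordinates $\mathsf y$ and $\mathsf n$ of the approximants are constant and complementary from stage $1$ on. At those stages, (a) implies (b) or (c). If (b) or (c) holds at stage $\omega$, it holds at a finite stage. So $\sigma_c^{\omega+1}=\sigma_c^\omega$, and $C_\omega(\sigma)$ is complete.

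Suppose that a ranking domain satisfies $q\circ r=\sigma\circ Fq$. For each ordinal $\alpha$, define

$$e_\alpha=r(\{(e_\beta,\bot)\mid\beta<\alpha\},0).$$

By the equality and (a), induction gives $q(e_\alpha)_{\mathsf w}=1$. Since $R$ is a set, there is an $\alpha$ with $e_\alpha\in\{e_\beta\mid\beta<\alpha\}$.

Take as states the ordinals $\beta\le\alpha$ and two further points $\ell_0,\ell_1$. Put

$$\begin{aligned}
c(\ell_i)&=(\emptyset,i),\\
c(\beta)&=(\{(\beta',\ell_0)\mid\beta'<\beta\},0)\qquad(\beta<\alpha),\\
c(\alpha)&=(\{(\beta,\ell_0)\mid\beta<\alpha\}\cup\{(\alpha,\ell_1)\},0).
\end{aligned}$$

By the choice of $\alpha$, the map with $b(\beta)=e_\beta$ and $b(\ell_i)=\bot$ is a ranking arrow. It claims $\mathsf w=1$ at $\alpha$.

At $\alpha$, however, (b) never holds, and both (a) and (c) require that $\mathsf w=1$ already holds at $\alpha$. So $[\![\mu\sigma]\!]_c(\alpha)_{\mathsf w}=0$, contradicting Thm. II.3. ∎

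### B. Proof of Prop. IV.7

*Case 1.* Let $FX=X+(0,1]$ and $\Omega=[0,1]$. Put $\sigma(\mathrm{inl}\,u)=\lceil u\rceil$ and $\sigma(\mathrm{inr}\,\varepsilon)=\varepsilon$. Take labels $a,a'$ with

$$V(a)=\{\mathrm{inr}\,\varepsilon\mid0<\varepsilon\le1\},\qquad V(a')=\{\mathrm{inl}\,a\},\qquad h(a)=0,\qquad h(a')=1.$$

A state labeled $a$ has a positive value, so a state labeled $a'$ has value $1$. The rule is thus sound.

For a translation $\rho$, (2) gives $q(\rho(a))\le\varepsilon$ for every $\varepsilon$. A second use of (2) gives $q(\rho(a'))\le\lceil0\rceil=0$. This contradicts $h\le q\circ\rho$.

*Case 2.* We use the functor $HX=\{(x,x',x'')\in X^3\mid|\{x,x',x''\}|\le2\}$ of Aczel and Mendler [24]. Let $FX=HX\times\{0,1\}$, and let $\Omega=\{0,1\}^3$ as in Appendix A. Put

$$\sigma((u,u',u''),i)=\bigl(i,\ 1-i,\ (u_{\mathsf y}\wedge u'_{\mathsf y})\vee(u_{\mathsf n}\wedge u'_{\mathsf n})\vee u''_{\mathsf w}\bigr).$$

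Take labels $a,a'$ with

$$V(a)=V(a')=\{(a,a,a')\}\times\{0,1\},\qquad h(a)=(0,0,0),\qquad h(a')=(0,0,1).$$

The last disjunct makes the rule inductive. In a certified coalgebra, the third successor of each state has a different label from the first two. So the first two successors coincide, and $\mathsf w=1$ everywhere at stage $2$. The rule is thus sound.

Suppose that $\rho$ is a translation, and let $e=\rho(a)\vee\rho(a')$. Monotonicity gives $e\le r((e,e,e),i)$ for both values of $i$. So the constant map $e$ is a ranking arrow for every coalgebra, and $q(e)_{\mathsf w}=1$.

But for $X=\{0,1\}$ and $c(i)=((0,1,1),i)$, the least fixed point has $\mathsf w=0$ at both states. This contradicts Thm. II.3. ∎
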